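# THE RETEST CEILING IN THE CLOSED LOOP WITHOUT LOCAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Cover–Hart inequality turns retest agreement into a ceiling on how well a person's answers can be predicted. In the closed loop, where each answer is revealed after it is predicted, this ceiling also needs local independence: the person's answers within a wave must be independent. We drop that condition, keep the waves independent and identically distributed given the person, and ask how well an oracle that knows the person can do. We require the joint law of two waves to be exactly that of independent items with uniform answer shares and a common agreement, so that no test on two waves can detect any dependence. The Cover–Hart ceiling still fails at every agreement strictly between chance and one. On long binary questionnaires with retest disagreement $d\to0$, the least possible error rate is $(2+o(1))\,d/\ln(1/d)$, where Cover–Hart gives about $d/2$. We prove the corresponding sharp rate for any number of options, and we find the least log loss per item on long questionnaires exactly: it is $\ln(1/a)$ at agreement $a$. The lower bounds come from a ceiling that holds for every two-wave law. For binary items an exact three-wave law still allows errors of order $d/\ln(1/d)$, whereas an exact four-wave law determines whether local independence holds. With $N$ persons and a fixed number of waves, a valid confidence bound can certify only $O(\log N)$ mistakes per person.

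## 1 INTRODUCTION

Digital twins of survey respondents are often judged against the rate $a$ at which people repeat their own answers (Toubia et al., 2025). Anonymous (2026) points out that this rate is a floor, since copying attains it, and derives a ceiling from the inequality of Cover & Hart (1967). On an item with $k$ options, even an oracle that knows the person has accuracy at most

$$g_k(a)=\tfrac1k\big(1+\sqrt{(k-1)(ka-1)}\big).$$

On Twin-2K-500 the resulting retest bracket runs from 0.712 to 0.828. It is applied to closed-loop predictors, which see the answers already given in the current wave.

The assumption behind the bracket has two parts. The waves are replicates of each other given the person, and the answers within a wave are independent given the person. The second part, local independence, plays no role for a predictor that does not see the current wave. In the closed loop it is essential, as Remark 3 of Anonymous (2026) shows with persons whose retest answers are all equal. That dependence is obvious in the data, so one might hope that the ceiling is safe whenever the data show none.

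We show that it is not, and we determine how far it moves. A slip on one item can act as a seed that fixes many later answers. Two waves almost always have different seeds, so those later answers look like fresh noise on a retest, yet an oracle that has seen the seed predicts them. The rare waves that share a seed leave a trace in the data, and a vanishing share of other persons can cancel this trace exactly.

We prove four results, all for waves that are independent and identically distributed given the person.

- **A sharp rate.** Suppose the two-wave law is exactly that of independent items with uniform shares and chance-corrected agreement $\kappa$. On long questionnaires the least oracle error is asymptotic to $\ln(1/\kappa)/\ln(k/(1-\kappa))$ as $\kappa\to1$ or $k\to\infty$, with $\kappa$ bounded away from zero. The least log loss is $\ln(1/a)$ for all $k$ and all $0<\kappa<1$.
- **A ceiling without local independence.** For any two-wave law, the generating function of the number of changed answers bounds the oracle's accuracy. Its values at negative arguments give the sharp constant.
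- **The number of waves.** For binary items, three waves that look exactly independent leave the order of the least error unchanged. The law of four waves identifies local independence, for any number of options.
- **Finite panels.** A panel of $N$ persons with a fixed number of waves certifies $O(\log N)$ mistakes per person, however long the questionnaire.

## 2 RELATED WORK

**Ceilings from repeated answers.** The closest work is Anonymous (2026), which proves the bracket and its sharpness for binary items under local independence. Ahn et al. (2026) give a retest ceiling for $R^2$. Repeated labels also yield collision matrices (Friedbaum et al., 2024), estimates of the Bayes error (Ushio et al., 2026) and minimax rates for functionals such as the mean of $\max\{p,1-p\}$ (Lin et al., 2026). These results concern one item at a time and do not bound an oracle that exploits dependence within a wave. Fano's inequality converts entropy into a ceiling for sequences (Song et al., 2010). Combined with the probability that a whole wave is repeated, it gives the elementary part of our Theorem 2, which misses the sharp binary rate by a factor of two.

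**Exact mixtures.** Vandermeulen & Scott (2015) determine how many grouped samples identify a mixture with a given number of components. Our mixtures have no such limit. Exact common information (Kumar et al., 2014; Yu & Tan, 2020) asks for the least entropy of a latent variable that generates a product source exactly. We ask for the least entropy that is left given the latent variable, when both outputs must have the same conditional law. From this literature we take the device of making an approximate simulation exact by adding a small remainder. Here the remainder must itself come from persons who answer all waves alike, so pointwise domination does not suffice.

**Other borrowed ideas.** Christ et al. (2024) watermark text by sampling honestly until the prefix has enough entropy and then using it to seed a pseudorandom function. Our construction uses this idea, with a threshold tuned for exact equality of laws. Its building blocks are the two classical models of unstable answers, random responding (Converse, 1964) and errors around a stable answer (Achen, 1975). Our lower bound recovers a sequence from a predictor's mistakes, as in sample compression (Floyd & Warmuth, 1995), and uses a minimum-modulus estimate in the spirit of Borwein & Erdélyi (1997) and Polyanskiy et al. (2017). That four samples suffice to measure dependence is familiar from kernel tests (Gretton et al., 2007), and our finite-panel bound adapts the resampling argument of Barber (2020).

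## 3 CLOSED-LOOP PREDICTION WITH DEPENDENT ANSWERS

**Persons and waves.** A questionnaire has $n$ items in a fixed order, each with options $\mathbb Z_k$. A *person* is a probability distribution $P$ on $\mathbb Z_k^n$, and a *population* is a law of $P$. We write $[n]=\{1,\dots,n\}$.

**Assumption 1** (Replicate waves). Given $P$, the waves $Y^{(1)},\dots,Y^{(m)}$ are independent draws from $P$. A predictor of answer $t$ of a wave may use the earlier answers of that wave and any information that is independent of that wave given $P$.

The *$m$-wave law* of a population is $\mathbb E\,P^{\otimes m}$, which is all that an unlimited panel with $m$ waves reveals. A population is *locally independent* if $P$ is almost surely a product measure.

**Metrics.** The oracle knows $P$. For $Y\sim P$, its expected number of mistakes and its total log loss are

$$M(P)=\sum_{t=1}^n\mathbb E\Big[1-\max_jP(Y_t=j\mid Y_{<t})\Big],\qquad H(P)=-\sum_yP(y)\ln P(y).$$

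No predictor does better, and one that has seen enough earlier waves of the person comes arbitrarily close. Fano's function

$$h_k(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)+\varepsilon\ln(k-1)$$

is concave and increasing on $[0,1-1/k]$.

**The reference law.** For one item, let $K_1$ be the law of two equal uniform answers and $K_0$ that of two independent uniform answers. The table $K_\kappa=\kappa K_1+(1-\kappa)K_0$ has agreement $a=\kappa+(1-\kappa)/k$ and disagreement $d=1-a$. Its Cover–Hart error is

$$1-g_k(a)=(1-\sqrt\kappa)(1-1/k).$$

Our reference law is $K_\kappa^{\otimes n}$, under which the answer pairs of different items are independent. A locally independent population produces it, so it offers no evidence of dependence.

Let $\varepsilon_n$ and $\eta_n$ be the infima of $\mathbb EM(P)/n$ and $\mathbb EH(P)/n$ over all populations whose two-wave law is exactly $K_\kappa^{\otimes n}$. Joining independent persons on two blocks of items shows that $n\varepsilon_n$ and $n\eta_n$ are subadditive. Hence the limits $\varepsilon^\star=\lim\varepsilon_n$ and $\eta^\star=\lim\eta_n$ exist and equal the infima over $n$.

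## 4 THE CEILING FROM ONE RETEST

**Theorem 1** (Closed-loop ceiling). *Under Assumption 1, let $k\ge2$ and $0<\kappa<1$.*

*(a) $\varepsilon_n<1-g_k(a)$ for every $n\ge2$.*

*(b) $\eta^\star=\ln(1/a)$.*

*(c) $\ln(1/a)\le h_k(\varepsilon^\star)\le\ln(1/\kappa)$.*

*(d) Fix $\kappa_0>0$ and let $L=\ln\big(k/(1-\kappa)\big)$. As $L\to\infty$, uniformly in $k$ and in $\kappa\ge\kappa_0$,*

$$\varepsilon^\star=\frac{\ln(1/\kappa)}{L}\left(1+O\Big(\sqrt{\tfrac{\ln L}{L}}\Big)\right).$$

*In particular, for binary items $\varepsilon^\star=(2+o(1))\,d/\ln(1/d)$ as $d\to0$.*

Appendix A proves the theorem from a construction and a lower bound, which we state next. Write $\mathrm{kl}(\beta\|\gamma)$ for the relative entropy between Bernoulli laws with means $\beta$ and $\gamma$.

**Proposition 1** (Construction). *Let $0\le\beta<1-\kappa$ and $\sqrt{\kappa/(1-\beta)}\le r<1$, and put $\alpha=(1-r)(1-1/k)$. If $(1-\beta)h_k(\alpha)>\mathrm{kl}(\beta\|1-\kappa)$, then*

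$$\varepsilon^\star\le\beta(1-1/k)+(1-\beta)\alpha,\qquad \eta^\star\le\beta\ln k+(1-\beta)h_k(\alpha).$$

*Proof sketch.* A person answers a share $\beta$ of the items at random and slips at rate $\alpha$ on the others. Once the record of slips is improbable enough, the rest of the apparent noise is a fixed personal function of that record. The condition on $\alpha$ keeps the record improbable. Two waves then share a record so seldom that the excess agreement can be taken out of a population of random and deterministic responders, see Appendices A.1 and A.2. □

**Theorem 2** (A ceiling for any two-wave law). *Take any population under Assumption 1 and put $\varepsilon=\mathbb EM(P)/n$. Let $D$ be the number of items on which two waves differ, and $\varphi(z)=\mathbb E\,z^D$.*

*(a) $n\,h_k(\varepsilon)\ge\mathbb EH(P)\ge-\ln\varphi(0)$.*

*(b) For every $0<\delta\le1/5$,*

$$h_k(\varepsilon)+\frac{7\ln(1/\delta)}{\delta}\,\varepsilon\;\ge\;-\frac1n\ln\max_{1-5\delta\le\theta\le1-\delta}\varphi\Big(-\frac{\theta}{k-1}\Big).$$

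*Proof sketch.* Part (a) follows from the inequalities of Fano and Jensen. For (b), a person's generating function is a sum of squares down to $z=-1/(k-1)$. Indexing the squares by the oracle's mistakes bounds it below through polynomials $G_x$ with $G_x(0)=P(x)$. When mistakes are few, a typical $G_x$ grows slowly in the unit disk, so it cannot be very small throughout an interval, see Appendices A.3 and A.4. □

**Reading the theorem.** In the limit of part (d), the least error is a vanishing fraction of the Cover–Hart error, so no constant factor repairs that bound. With many options the ceiling disappears. At fixed $\kappa$ the Cover–Hart accuracy tends to $\sqrt\kappa$ as $k\to\infty$, while $1-\varepsilon^\star$ tends to one.

Table 1 gives finite values. Its two agreements are those that Anonymous (2026) reports for the pricing items and for the items with more than two options of Twin-2K-500. The table uses the reference law, so it illustrates the size of the effect and does not reanalyze those data.

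Table 1: Bounds on the best oracle accuracy $1-\varepsilon^\star$ under the reference law.

| $k$ | $a$ | Cover–Hart $g_k(a)$ | At least, Proposition 1 | At most, Theorem 1(c) | $(\beta,\alpha)$ used |
|---|---|---|---|---|---|
| 2 | 0.839 | 0.912 | 0.917 | 0.958 | (0.08, 0.046) |
| 5 | 0.515 | 0.702 | 0.785 | 0.840 | (0.10, 0.15) |

## 5 MORE WAVES AND FINITE PANELS

**Three and four waves.** For one binary item let $T_\kappa=\kappa T_1+(1-\kappa)T_0$, where $T_1$ is the law of three equal fair bits and $T_0$ that of three independent fair bits. This is the three-wave law of every population that treats the two options symmetrically and has two-wave law $K_\kappa$. Define $\varepsilon^\star_{(3)}$ like $\varepsilon^\star$, over populations whose three-wave law is exactly $T_\kappa^{\otimes n}$.

**Theorem 3** (Number of waves). *Under Assumption 1 the following hold.*

*(a) For binary items, as $d\to0$,*

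$$(2-o(1))\frac{d}{\ln(1/d)}\;\le\;\varepsilon^\star_{(3)}\;\le\;12\,\frac{d}{\ln(1/d)}.$$

*(b) For any $k$ and $n$, a population that has the four-wave law of a locally independent population is itself locally independent. The Cover–Hart ceiling then holds on every item in the closed loop.*

*Proof sketch.* With three waves, the trace of a shared seed is that two waves coincide while the third differs. An explicit identity on two items, iterated over the items on which the third differs, absorbs this trace. For (b), dependence is measured by a nonnegative polynomial of degree four in $P$, see Appendices B.1 and B.2. □

**Finite panels.** Part (b) needs the exact law. A sample of persons certifies much less.

**Proposition 2** (Certified mistakes). *Let $\hat M$ be computed from $m\ge2$ waves of $N\ge2$ independent persons. Suppose that $\Pr(\hat M\le\mathbb EM(P))\ge1-\gamma$ for every population under Assumption 1. Then for every such population*

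$$\Pr\Big(\hat M>\tfrac12\log_2\big(N\tbinom m2\big)\Big)\le\gamma\,(1-1/N)^{-N}\le4\gamma .$$

*The order $\log N$ is attained. For fixed $k$, $\kappa$ and $\gamma\in(0,1)$, and $n\ge2\ln N/\ln(1/a)$, some such $\hat M$ is $\Omega(\log N)$ with probability at least $1-1/N$ under the reference law.*

Appendix B.3 gives the proof, which bounds the mistakes of each person separately. Twin-2K-500 has $N=2{,}058$ persons with at least 80 retested answers each, and $\frac12\log_2N<5.51$. A 95% upper confidence bound on the oracle's individual accuracy that is valid under Assumption 1 alone therefore exceeds 0.93 with probability at least 0.86 in a panel of this size. The upper end under local independence is 0.828.

## 6 DISCUSSION

**Implications.** For a predictor that does not see the current wave, the Cover–Hart ceiling follows from Assumption 1 alone, because it involves only the marginal of $P$ on one item. For a closed-loop predictor it rests on local independence, which two waves cannot confirm at any sample size. A benchmark that reports the ceiling in the closed loop should state local independence as a separate assumption.

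**Limitations.** Our populations are worst cases and are not proposed as models of real respondents. They concern predictors that know more about the person than one earlier wave, since under the reference law copying is optimal for a predictor that sees only the two waves. The constructions use uniform shares and a common agreement, while Theorem 2, Theorem 3(b) and the first part of Proposition 2 need neither. We do not determine $\varepsilon^\star$ at fixed $k$ and $\kappa$, or the constant for three waves. The upper bound for three waves is asymptotic, and our proof needs extremely small $d$.

**Conclusion.** A retest shows that a wave contains randomness, but it does not show that each changed answer is a separate random event. Under the reference law with high agreement or many options, one mistake can carry about $\ln(k/(1-\kappa))$ nats of that randomness, and the least error falls by a factor of this order.

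## A PROOFS FOR SECTION 4

Let $\nu_r$ be the law on $\mathbb Z_k$ that gives $0$ with probability $r$ and a uniform draw otherwise. Then $\nu_r*\nu_s=\nu_{rs}$. The mass of $\nu_r$ off its mode is $\alpha(r)=(1-r)(1-1/k)$, and its entropy is $h_k(\alpha(r))$. Persons who add noise $\nu_r$ to a uniform personal answer have two-wave law $K_{r^2}$. Taking $r=\sqrt\kappa$ gives $\varepsilon_1\le\alpha(\sqrt\kappa)=1-g_k(a)$.

### A.1 Completing a population

For signed measures $A$ and $B$ on $m$ waves of the same items, write $A\preceq B$ if $B-A$ is a nonnegative multiple of the $m$-wave law of some population. Mixing populations shows that this order is transitive and preserved by sums. Joining independent persons shows that it is preserved by tensoring with the law of a population on further items.

**Lemma 1.** *Let $K$ be the $m$-wave law of a population on one item. Let $Q_t$ be the $m$-wave law of the first $t$ items in a population on $n$ items, with $Q_0=1$. Suppose that for some $C>0$*

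$$Q_t-Q_{t-1}\otimes K\preceq Cn^{-2}K^{\otimes t}\qquad(1\le t\le n).$$

*Then some population with $m$-wave law exactly $K^{\otimes n}$ draws a share $1/(1+C/n)$ of its persons from the given population.*

*Proof.* By telescoping,

$$Q_n-K^{\otimes n}=\sum_{t=1}^n(Q_t-Q_{t-1}\otimes K)\otimes K^{\otimes(n-t)}\preceq(C/n)K^{\otimes n}.$$

Comparing total masses gives $(1+C/n)K^{\otimes n}=Q_n+(C/n)R$, where $R$ is the law of a population. □

Since $M\le n$ and $H\le n\ln k$, the added persons raise $\mathbb EM$ by at most $C$ and $\mathbb EH$ by at most $C\ln k$.

### A.2 Proof of Proposition 1

**Records.** Put $s=\sqrt{\kappa/(1-\beta)}$, so that $s\le r$. A *record* is a string over $\mathbb Z_k\cup\{*\}$, and we call $*$ a blank. A record $v$ with $i$ blanks and $j$ other symbols has weight $w(v)=(1-\kappa)^i\kappa^j$.

We define a random record $V$ and the notion of a *rare* record together, by induction on length. Let $p(v)$ be the probability that $V$ starts with $v$, and call $v$ rare if

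$$p(v)\le n^{-2}w(v).$$

Given $V_{<t}$, the symbol $V_t$ is blank with probability $\beta$. Otherwise it is drawn from $\nu_r$ if $V_{<t}$ is rare and from $\nu_s$ if not.

**Persons.** A person is specified by three independent objects:

- a set $E\subseteq[n]$ that contains each item independently with probability $\beta$;
- a uniform vector $\sigma\in\mathbb Z_k^n$;
- independent masks $G(v)\sim\nu_{s/r}$, one for each record of length less than $n$.

In each wave the person draws a fresh record, with blanks exactly on $E$ and the other symbols as above. For $t\in E$ the answer $Y_t$ is a fresh uniform draw. For $t\notin E$,

$$Y_t=\sigma_t+V_t+G(V_{<t})\,\mathbf 1[V_{<t}\text{ is rare}].$$

**The two-wave law.** Let $V$ and $V'$ be the records of two waves, and condition on everything used for the items before $t$. This does not include $\sigma_t$, the event $t\in E$, or the masks of records of length $t-1$.

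Suppose $V_{<t}$ and $V'_{<t}$ are not the same rare record. If $t\notin E$, the two noises added to $\sigma_t$ are independent, and each has law $\nu_s=\nu_r*\nu_{s/r}$. The answer pair at $t$ therefore has law $\beta K_0+(1-\beta)K_{s^2}=K_\kappa$. If they are the same rare record, the mask is shared, and the pair has law $K_{\kappa'}$ with $\kappa'=(1-\beta)r^2\ge\kappa$.

For $A\subseteq[t-1]$, let $c_A$ be the probability that $V_{<t}=V'_{<t}$ is rare and has blank set $A$. Let $w_A$ be the common weight of records of length $t-1$ with blank set $A$. Summing over the rare records $v$ with this blank set,

$$c_A=\sum_vp(v)\Pr\big(V'_{<t}=v\mid E\cap[t-1]=A\big)\le n^{-2}w_A.$$

The vector $\sigma$ is independent of the records and the masks. On this event the first $t-1$ answer pairs therefore have the law $K^A$ that is the product of $K_0$ on $A$ and $K_1$ off $A$. Hence

$$Q_t-Q_{t-1}\otimes K_\kappa=\sum_Ac_A\,K^A\otimes(K_{\kappa'}-K_\kappa).$$

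Now $K_{\kappa'}-K_\kappa=(\kappa'-\kappa)(K_1-K_0)\preceq K_1\preceq\kappa^{-1}K_\kappa$, and $\sum_Aw_AK^A=K_\kappa^{\otimes(t-1)}$. So Lemma 1 applies with $C=1/\kappa$.

**Almost all records are rare.** The process $\ln\big(w(V_{<t})/p(V_{<t})\big)$ starts at zero and has increments bounded independently of $n$. Since $\nu_s$ has at least the entropy of $\nu_r$, each increment has conditional mean at least

$$(1-\beta)h_k(\alpha)-\mathrm{kl}(\beta\|1-\kappa)>0.$$

The record is rare when the process is at least $2\ln n$. By the Azuma–Hoeffding inequality, the expected number of $t\le n$ at which it is not rare is $O(\log n)$.

**The oracle.** Given $(E,\sigma,G)$, the answers $Y_{<t}$ determine $V_{<t}$ recursively. The conditional law of $Y_t$ is therefore uniform for $t\in E$, and it is a translate of $\nu_r$ when $t\notin E$ and the record is rare. Thus

$$\mathbb EM\le n\big[\beta(1-1/k)+(1-\beta)\alpha\big]+O(\log n),\qquad \mathbb EH\le n\big[\beta\ln k+(1-\beta)h_k(\alpha)\big]+O(\log n).$$

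Apply Lemma 1, divide by $n$ and let $n\to\infty$. □

### A.3 Two lemmas for the lower bound

Fix a person $P$ and an optimal deterministic prediction rule, defined arbitrarily after prefixes of probability zero. For $x\in\mathbb Z_k^n$ let $I(x)$ be the set of items on which the rule errs when the answers are $x$. Then $M(P)=\sum_xP(x)|I(x)|$. With $D(x,y)$ the Hamming distance, define

$$F(z)=\sum_{y,y'}P(y)P(y')z^{D(y,y')},\qquad G_x(z)=\sum_{y:\;y=x\text{ on }I(x)}P(y)\,z^{D(x,y)}.$$

Note that $\mathbb EF=\varphi$ and $G_x(0)=P(x)$. Put $b=1/(k-1)$.

**Lemma 2.** *For $0<\theta<1$,*

$$\sum_x(1-\theta)^{|I(x)|}G_x(\theta)=1,\qquad F(-\theta b)\ge\sum_x(1-\theta)^{|I(x)|}G_x(-\theta b)^2.$$

*Proof.* For $U\subseteq[n]$, restriction to $U$ is a bijection from $\{x:I(x)\subseteq U\}$ onto $\mathbb Z_k^U$. Its inverse fills in the items outside $U$ from left to right with the rule's predictions.

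Let $U$ contain each item independently with probability $1-\theta$. The event $U\supseteq I(x)$ has probability $(1-\theta)^{|I(x)|}$. Given this event, $y_U=x_U$ has probability $\theta^{D(x,y)}$ if $y=x$ on $I(x)$, and probability zero otherwise. Taking expectations in

$$\sum_{x:\,I(x)\subseteq U}\ \sum_{y:\,y_U=x_U}P(y)=1$$

gives the identity.

For the inequality, take unit vectors $v_j$, $j\in\mathbb Z_k$, at the vertices of a regular simplex, so that distinct ones have inner product $-b$. The unit vectors $v(y)=v_{y_1}\otimes\dots\otimes v_{y_n}$ satisfy $\langle v(y),v(y')\rangle=(-b)^{D(y,y')}$. Since $\Pr(y_U=y'_U)=\theta^{D(y,y')}$, the bijection gives

$$F(-\theta b)=\mathbb E_U\sum_{x:\,I(x)\subseteq U}\Big\|\sum_{y:\,y_U=x_U}P(y)v(y)\Big\|^2\;\ge\;\mathbb E_U\sum_{x:\,I(x)\subseteq U}\Big(\sum_{y:\,y_U=x_U}P(y)(-b)^{D(x,y)}\Big)^2,$$

where the inequality projects onto $v(x)$. Given $U\supseteq I(x)$, the inner sum has mean $G_x(-\theta b)$. Jensen's inequality completes the proof. □

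**Lemma 3.** *Let $f$ be a polynomial with $|f|\le1$ on the closed unit disk and $f(0)\neq0$. Let $\xi$ be uniform on $[\delta,2\delta]$ with $0<\delta<1/2$, and put $s=(1-\xi)/(1+\xi)$. Then*

$$\mathbb E\ln|f(-s)|\ge(3/\delta)\ln|f(0)|.$$

*Proof.* Factor $f$ into Blaschke factors $B_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$, one for each zero in the open disk, and a function $f_0$ with no zeros there. By the maximum principle $|f_0|\le1$. It suffices to prove the claim for each factor.

The function $-\ln|f_0|$ is nonnegative and harmonic. By Harnack's inequality its value at $-s$ is at most $(1+s)/(1-s)=1/\xi\le1/\delta$ times its value at $0$.

For a Blaschke factor write $|\zeta|=(1-c\delta)/(1+c\delta)$ with $c>0$. Then $-\ln|B_\zeta(0)|\ge2c\delta$, and

$$|B_\zeta(-s)|\ge\frac{\big|s-|\zeta|\big|}{1-s|\zeta|}=\frac{|\xi-c\delta|}{\xi+c\delta}.$$

It remains to show that

$$J=\int_1^2\ln\frac{u+c}{|u-c|}\,du\le6c.$$

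For $c\le1/2$ the integrand is at most $2c/(u-c)\le4c$. For $c\ge1/2$, use $\ln(u+c)\le u+c-1$ and the fact that $-\ln|u-c|$ integrates to at most $1+\ln2$ over any unit interval. These give $J\le c+\frac32+\ln2\le6c$. □

### A.4 Proof of Theorem 2

The chain rule, Fano's inequality and the concavity of $h_k$ give $\mathbb EH(P)\le nh_k(\varepsilon)$. Jensen's inequality gives $H(P)\ge-\ln\sum_yP(y)^2=-\ln F(0)$, and a second application gives $\mathbb EH(P)\ge-\ln\varphi(0)$. This proves (a).

For (b), fix a person. Put $\rho=1-\delta$ and $\theta=\rho s$, with $s$ random as in Lemma 3. Since $1-4\delta\le s\le1$, we have $1-5\delta\le\theta\le1-\delta$. Sums below run over the $x$ with $P(x)>0$. Let

$$A_x=\ln\big(G_x(\rho)/P(x)\big)\ge0.$$

The identity of Lemma 2 at $\rho$ gives $\sum_xP(x)\,\delta^{|I(x)|}e^{A_x}\le1$. By Jensen's inequality,

$$\sum_xP(x)A_x\le M(P)\ln(1/\delta).\tag{1}$$

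The polynomial $G_x$ has nonnegative coefficients and $b\le1$, so Lemma 3 applies to $f(z)=G_x(\rho bz)/G_x(\rho)$. As $f(0)=e^{-A_x}$ and $G_x(\rho)\ge P(x)$,

$$\mathbb E_\theta\ln|G_x(-\theta b)|\ge\ln P(x)-3A_x/\delta.\tag{2}$$

The inequality of Lemma 2, the bound $1-\theta\ge\delta$ and Jensen's inequality give

$$\ln F(-\theta b)\ge\sum_xP(x)\ln\frac{\delta^{|I(x)|}\,G_x(-\theta b)^2}{P(x)}.$$

Average over $\theta$ and insert (2) and then (1):

$$\mathbb E_\theta\ln F(-\theta b)\ge-H(P)-(1+6/\delta)\ln(1/\delta)\,M(P).$$

Now average over persons. Since $0\le F(-\theta b)\le1$, the two averages can be exchanged, and by Jensen's inequality the left side becomes at most $\mathbb E_\theta\ln\varphi(-\theta b)$. The bounds $\mathbb EH\le nh_k(\varepsilon)$ and $1+6/\delta\le7/\delta$ finish the proof. □

### A.5 Proof of Theorem 1

**Part (a).** By subadditivity it suffices to treat $n=2$. Put $r=\sqrt\kappa$. Let $\mu_{u,v}$ be the real signed measure on $\mathbb Z_k^2$ whose Fourier coefficient at $(i,j)$ is

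- $1$ if $i=j=0$, and $r$ if exactly one of $i,j$ is zero;
- $u$ if $i=-j\ne0$, and $v$ in all remaining cases.

Both marginals of $\mu_{u,v}$ are $\nu_r$. The measure $\mu_{1,r}$ is the law of $(V,V)$ with $V\sim\nu_r$. The measure $\mu_{r^2,r^2}=\nu_r\otimes\nu_r$ is strictly positive. For small $\lambda>0$ choose $u$ and $v$ near $r^2$ with

$$\lambda+(1-\lambda)u^2=r^4,\qquad \lambda r^2+(1-\lambda)v^2=r^4.$$

Then $\mu_{u,v}$ is a probability measure.

Each person adds noise to a uniform personal vector. The noise has law $\mu_{1,r}$ for a share $\lambda$ of the persons and $\mu_{u,v}$ for the rest. The first wave is uniform and independent of the difference of the waves. The Fourier coefficients of this difference are the mean squared coefficients of the noise, which equal the coefficients of $\nu_\kappa\otimes\nu_\kappa$. So the two-wave law is $K_\kappa^{\otimes2}$.

Persons of the first kind have $M=\alpha(r)$, and the others have $M\le2\alpha(r)$. Hence $\varepsilon_2\le(1-\lambda/2)\alpha(r)<1-g_k(a)$.

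**Part (b).** Under the reference law $\varphi(0)=a^n$, so Theorem 2(a) gives $\eta^\star\ge\ln(1/a)$.

For the upper bound take $\beta=(1-\kappa)/(ka)$, which is below $1-\kappa$ because $ka>1$. Then $1-\beta=\kappa/a$, the smallest admissible $r$ is $\sqrt a$, and

$$0<\mathrm{kl}(\beta\|1-\kappa)=\beta\ln\frac1{ka}+(1-\beta)\ln\frac1a=\ln\frac1a-\beta\ln k.$$

The condition of Proposition 1 therefore reads $\Phi(r)>\ln(1/a)$, where $\Phi(r)=\beta\ln k+(1-\beta)h_k(\alpha(r))$, and its conclusion is $\eta^\star\le\Phi(r)$.

The value $\Phi(\sqrt a)$ is the mean entropy of a one-item population with two-wave law $\beta K_0+(1-\beta)K_a=K_\kappa$. It exceeds $\ln(1/a)$ by the proof of Theorem 2(a), strictly because $\nu_{\sqrt a}$ has full support and is not uniform. On the other hand $\Phi(1)=\beta\ln k<\ln(1/a)$. By continuity we can choose $r$ with $\Phi(r)$ above $\ln(1/a)$ and arbitrarily close to it.

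**Part (c).** The lower bound is Theorem 2(a). If $h_k(\alpha(\sqrt\kappa))\le\ln(1/\kappa)$, the upper bound follows from $\varepsilon^\star\le\varepsilon_1$. Otherwise apply Proposition 1 with $\beta=0$, where $\mathrm{kl}(0\|1-\kappa)=\ln(1/\kappa)$, and let $h_k(\alpha)$ decrease to $\ln(1/\kappa)$.

**Part (d).** Implied constants depend only on $\kappa_0$. Part (c) gives

$$(1-\kappa)/2\le1-a\le h_k(\varepsilon^\star)\le(1-\kappa)/\kappa_0.$$

Write $h_k(\varepsilon^\star)=\varepsilon^\star(u+c)$ with $u=\ln\big((k-1)/\varepsilon^\star\big)\ge\ln2$ and $0\le c\le1$. Dividing the last display by $k-1$ and taking logarithms gives $u-\ln(u+c)=L+O(1)$. Hence

$$h_k(\varepsilon^\star)=\varepsilon^\star\big(L+O(\ln L)\big),$$

and the upper bound on $\varepsilon^\star$ follows from (c).

For the lower bound, the reference law has $\varphi(z)=(a+dz)^n$, so

$$\varphi\Big(-\frac\theta{k-1}\Big)=\Big(\kappa+\frac{(1-\theta)(1-\kappa)}k\Big)^n.$$

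The right side of Theorem 2(b) is therefore at least $\ln(1/\kappa)-5\delta(1-\kappa)/(k\kappa)$, which is $(1-O(\delta))\ln(1/\kappa)$. This bound is the same for every $n$ and every population, so the inequality holds at $\varepsilon^\star$ by continuity. With $\delta=\sqrt{\ln L/L}$ it becomes

$$\varepsilon^\star\big(L+O(\sqrt{L\ln L})\big)\ge\big(1-O(\sqrt{\ln L/L})\big)\ln(1/\kappa).$$

For $k=2$ we have $\kappa=1-2d$ and $L=\ln(1/d)$, which gives the last claim. □

## B PROOFS FOR SECTION 5

### B.1 Absorbing a coincidence of two waves

Here $k=2$, $m=3$ and $\kappa=1-2d$. For $\Delta\subseteq[t]$ define a law $\Lambda^t_\Delta$ on three waves of $t$ items as follows. One wave is chosen at random. The other two are equal and uniform, and the chosen wave differs from them exactly on $\Delta$. Put

$$w_t(\Delta)=(2d/35)^{|\Delta|}(1-4d)^{t-|\Delta|}.$$

**Lemma 4.** *If $d<1/4$ and the real numbers $b_\Delta$ satisfy $|b_\Delta|\le w_t(\Delta)$, then $\sum_\Delta b_\Delta\Lambda^t_\Delta\preceq T_\kappa^{\otimes t}$.*

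*Proof.* Let $S=T_{1/2}$. Let $\mathcal C_j$ be the linear operation that copies one item's answer in each wave to $j$ items and then adds a uniform vector of $\mathbb Z_2^j$ common to the three waves. It maps populations to populations, so it preserves $\preceq$. We first show that

$$\mathcal C_2S\preceq70\,S\otimes S.\tag{3}$$

Code answers as $\pm1$. Describe a person on two items by the means $(u,v,c)$ of $Y_1$, $Y_2$ and $Y_1Y_2$, and multiply each item by a uniform personal sign. A moment of the three-wave law then vanishes unless each item occurs in it in zero or two waves. So the law is determined by $\mathbb Eu^2$, $\mathbb Ev^2$, $\mathbb Ec^2$ and $\mathbb Euvc$. For $S\otimes S$ these are $\frac12,\frac12,\frac14,\frac14$. The following population has the same four values.

| $(u,v,c)$ | $(1,1,1)$ | $(0,0,1)$ | $(1,1,1)$ | $(1,0,0)$ | $(0,1,0)$ | $(\frac12,\frac12,\frac18)$ |
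|---|---|---|---|---|---|---|
| $140\times$ share | 1 | 1 | 32 | 21 | 21 | 64 |

The last column is the distribution $(17,7,7,1)/32$. The first two columns together form $\mathcal C_2S$ with weight $1/70$, which proves (3).

Applying $\mathcal C_{j-1}$ to the second item of (3) gives $\mathcal C_jS\preceq70\,S\otimes\mathcal C_{j-1}S$. Since $\mathcal C_1S=S$, induction gives $\mathcal C_jS\preceq70^{j-1}S^{\otimes j}$.

Let $\Lambda=\Lambda^1_{\{1\}}$. From $T_0=\frac34\Lambda+\frac14T_1$ we get

$$S-\tfrac38\Lambda=\tfrac58T_1,\qquad S+\tfrac38\Lambda=T_0+\tfrac38T_1.$$

So $\pm\Lambda\preceq\frac83S$, and hence $\pm\mathcal C_j\Lambda\preceq70^jS^{\otimes j}$.

Let $S^\Delta$ be the product of $S$ on $\Delta$ and $T_1$ off $\Delta$. For nonempty $\Delta$, the law $\Lambda^t_\Delta$ is the product of $\mathcal C_{|\Delta|}\Lambda$ on $\Delta$ and $T_1$ off $\Delta$, while $\Lambda^t_\emptyset=S^\emptyset$. In both cases $\pm\Lambda^t_\Delta\preceq70^{|\Delta|}S^\Delta$. Since $T_\kappa=4dS+(1-4d)T_1$,

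$$\sum_\Delta b_\Delta\Lambda^t_\Delta\preceq\sum_\Delta(4d)^{|\Delta|}(1-4d)^{t-|\Delta|}S^\Delta=T_\kappa^{\otimes t}.\qquad\square$$

### B.2 Proof of Theorem 3

**Lower bound in (a).** The two-wave marginal of $T_\kappa^{\otimes n}$ is $K_\kappa^{\otimes n}$, so $\varepsilon^\star_{(3)}\ge\varepsilon^\star$, and Theorem 1(d) applies.

**Persons.** Put $\alpha=12d/\ln(1/d)$ and define $\beta$ by $(1-\beta)(1-2\alpha)^2=\kappa$. For small $d$ we have $d\le1/6$, $\alpha\le d/280$ and $0<\beta\le2d$.

A person has a set $E$ and a vector $\sigma$ as in Appendix A.2, and an independent fair bit $G(x)$ for every binary string $x$ of length less than $n$. A wave is $Y=X+\sigma$. For $t\notin E$, the bit $X_t$ is a fresh Bernoulli draw with mean $\alpha$. For $t\in E$, it equals $G(X_{<t})$ if the prefix $X_{<t}$ is rare and is a fresh fair bit otherwise. Here a prefix is rare if

$$\prod_{i<t,\ i\notin E}\alpha^{X_i}(1-\alpha)^{1-X_i}\le\tau_t,\qquad\tau_t=n^{-2}(1-4d)^{t-1}\,40^{-|E\cap[t-1]|}.$$

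**The oracle.** The logarithm of the ratio of $n^2\tau_t$ to this product is a sum of $t-1$ independent, identically distributed, bounded terms. Their mean is

$$(1-\beta)h_2(\alpha)+\ln(1-4d)-\beta\ln40\;\ge\;\big(12-4-2\ln40-o(1)\big)d,$$

which is positive for small $d$. By Hoeffding's inequality the expected number of prefixes that are not rare is $O(\log n)$. The oracle errs with probability $\alpha$ off $E$, and never on $E$ after a rare prefix. So $\mathbb EM\le\alpha n+O(\log n)$, and it remains to verify the condition of Lemma 1.

**The three-wave law.** Condition on everything used for the items before $t$. Unless two waves share a rare prefix, the three answers at $t$ have law $\beta T_0+(1-\beta)T_{(1-2\alpha)^2}=T_\kappa$.

For $\Delta\subseteq[t-1]$, let $c_\Delta$ be the probability that some two waves share a rare prefix and the prefix of the remaining wave differs from it exactly on $\Delta$. By the symmetry of the waves and the uniformity of $\sigma$, the first $t-1$ items have law $\Lambda^{t-1}_\Delta$ on this event. If also $t\in E$, the waves that share the prefix agree at $t$, and a wave with a different prefix gives an independent fair bit. The first $t$ items then have law

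$$\Gamma_\Delta=\tfrac12\big(\Lambda^t_\Delta+\Lambda^t_{\Delta\cup\{t\}}\big)\ \text{ for }\Delta\ne\emptyset,\qquad\Gamma_\emptyset=\Lambda^t_\emptyset.$$

Therefore

$$Q_t-Q_{t-1}\otimes T_\kappa=\beta\sum_\Delta c_\Delta\Gamma_\Delta+\Big(-\sum_\Delta c_\Delta\Lambda^{t-1}_\Delta\Big)\otimes\beta T_0.\tag{4}$$

To bound $c_\Delta$, fix one of the three pairs of waves. Condition on $E$ and on the bits off $E$ of the first wave of the pair, which decide whether its prefix is rare. If it is rare, the second wave matches those bits before $t$ with probability at most $\tau_t$. The remaining wave must also differ from the first on all of $\Delta\setminus E$, which given $E$ has probability at most $(2\alpha)^{|\Delta\setminus E|}$. Averaging over $E$,

$$c_\Delta\le3n^{-2}(1-4d)^{t-1}(\beta/40+2\alpha)^{|\Delta|}\le3n^{-2}w_{t-1}(\Delta),$$

because $\beta/40+2\alpha\le d/20+d/140=2d/35$.

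In the first term of (4), the coefficient of $\Lambda^t_\Delta$ is at most $2dc_\Delta\le3n^{-2}w_t(\Delta)$. The coefficient of $\Lambda^t_{\Delta\cup\{t\}}$ is at most $dc_\Delta\le53n^{-2}w_t(\Delta\cup\{t\})$. By Lemma 4 this term is $\preceq53n^{-2}T_\kappa^{\otimes t}$. By Lemma 4 and $\beta T_0\preceq T_\kappa$, the second term is $\preceq3n^{-2}T_\kappa^{\otimes t}$. Lemma 1 applies with $C=56$ and gives $\varepsilon^\star_{(3)}\le\alpha$.

**Part (b).** The function

$$\Psi(P)=\sum_{t=2}^n\sum_{x,j}\big(P(Y_{<t}=x,\,Y_t=j)-P(Y_{<t}=x)\,P(Y_t=j)\big)^2$$

is a nonnegative polynomial of degree at most four in $P$, and it vanishes exactly on product measures. The four-wave law determines $\mathbb E\Psi(P)$. If this mean is zero for one population with a given four-wave law, it is zero for all of them. For a product measure the revealed answers do not change the oracle's prediction, so the Cover–Hart inequality applies item by item. □

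### B.3 Proof of Proposition 2

Let $B=N\binom m2$. From the given population form a second one: draw $P$, draw $B$ independent waves from $P$, and let the new person $\tilde P$ be their empirical distribution. Then $\tilde P$ has entropy at most $\log_2B$ bits. The error of guessing the mode of a distribution is at most half its entropy in bits (Hellman & Raviv, 1970). With the chain rule this gives $M(\tilde P)\le\frac12\log_2B$ for every new person. So in the second population the event $\hat M>\frac12\log_2B$ has probability at most $\gamma$.

Each wave of a new person picks one of the $B$ stored waves at random. With probability at least $1-\binom m2/B=1-1/N$, the person's $m$ picks are distinct. Given that this happens for all $N$ persons, the data have exactly their law under the original population. So the same event has probability at most $\gamma(1-1/N)^{-N}\le4\gamma$ there.

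For the last claim let $t=\lceil2\ln N/\ln(1/a)\rceil$ and $q=\ln(1/\gamma)/N$, and let $N$ be large. If no person gives the same first $t$ answers in the first two waves, report

$$\hat M=t\,h_k^{-1}\big(t^{-1}\ln(1/q)\big),$$

and otherwise report zero. If a person repeats these answers with probability above $q$, a nonzero value is reported with probability at most $e^{-qN}=\gamma$. If that probability is at most $q$, Theorem 2(a) on the first $t$ items gives $\hat M\le\mathbb EM(P)$. So $\hat M$ is valid. Under the reference law no person repeats with probability at least $1-Na^t\ge1-1/N$. Since $t^{-1}\ln(1/q)\to\frac12\ln(1/a)>0$, the reported value is $\Omega(\log N)$. □
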